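# A lower bound for the deviation probabilities of the Viterbi error count

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ghosh, Kleiman and Roitershtein showed, under an assumption of Lember and Koloydenko, that an additive functional of a hidden Markov chain and its Viterbi path is either degenerate or obeys large deviation estimates near its mean $\mu$. We ask how steep the rate function $I$ can be when the functional counts decoding errors. Under the same assumption, with lexicographic tie-breaking and $0<\mu<1$, we prove that

$$I''(\mu)\le \frac{C_d\,\beta}{\mu^2(1-\mu)^2}\le\frac{2C_d}{\mu(1-\mu)}.$$

Here $\beta$ is the rate at which error bursts begin, and $C_d=\exp(O(d^6\log d))$ depends only on the number $d$ of hidden states. Thus, in a model-dependent neighborhood of the mean, the exponent for Viterbi errors exceeds the exponent for independent errors by at most a factor depending on $d$. Examples show that the dependence on $\mu$ and $\beta$ has the right order for $\mu<1/6$, that $C_d$ must grow at least exponentially, and that no such bound holds for the pointwise MAP estimator.

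**Index Terms**—hidden Markov models, Viterbi algorithm, large deviations, error bursts, anti-concentration, regenerative processes.

## I. INTRODUCTION AND STATEMENT OF RESULTS

Consider a stationary, irreducible and aperiodic Markov chain $X=(X_t)_{t\ge0}$ on $\mathcal D=\{1,\dots,d\}$, $d\ge2$, with transition probabilities $p_{ij}$ and invariant law $\pi$. The chain is seen through observations $Y_t\in\mathcal Y$. Conditionally on $X$ these are independent, and $Y_t$ has density $f_{X_t}$ with respect to a fixed measure. The *Viterbi path* $(U_t^{(m)})_{t=0}^m$ of this hidden Markov model (HMM) is the state sequence of largest posterior probability given $Y_0,\dots,Y_m$. Throughout, ties are resolved in favor of the lexicographically smallest sequence.

Under Assumption 5 below, the limits $U_t=\lim_m U^{(m)}_t$ exist and $(X_t,U_t)_{t\ge0}$ is a regenerative process. Results of this kind originate in [2], [3]. The form used here comes from [9], [10], with complements in [4], [7], [11].

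Fix a function $\xi:\mathcal D^2\to\{0,1\}$ and put

$$\xi_t=\xi(X_t,U_t),\qquad \widehat S_n=\sum_{t=0}^{n-1}\xi\big(X_t,U_t^{(n)}\big).$$

In the main case, $\xi(x,u)=\mathbf 1_{\{x\ne u\}}$, the sum $\widehat S_n$ is the number of decoding errors. Let $\tau$ be the length of a regeneration cycle and $\sigma$ the sum of $\xi_t$ over it. Define

$$\mu=\frac{E\sigma}{E\tau},\qquad v=\frac{E(\sigma-\mu\tau)^2}{E\tau},\qquad \beta=\lim_{n\to\infty}\frac{\#\{t<n:\xi_t=0,\ \xi_{t+1}=1\}}{n}. \tag{1}$$

We call a maximal run of ones a *burst*. Bursts begin at rate $\beta$ and have mean length $\mu/\beta$.

Ghosh, Kleiman and Roitershtein [4, Theorem 1] proved that either $v=0$, or for all $x$ close enough to $\mu$,

$$\lim_{n\to\infty}\frac1n\log P(\widehat S_n\ge nx)=-I(x)\quad(x>\mu),\qquad \lim_{n\to\infty}\frac1n\log P(\widehat S_n\le nx)=-I(x)\quad(x<\mu). \tag{2}$$

Here $I$ is the Legendre transform of the convex function $\Lambda(\alpha)=\inf\{z:Ee^{\alpha\sigma-z\tau}\le1\}$.

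That theorem leaves open how fast the decay in (2) can be. It allows $v=0$, and when $v>0$ it sets no limit on the curvature $I''(\mu)=1/v$. One might hope to tune the transition matrix and the emission laws so that errors arrive on an almost fixed schedule. Our main result is that, for a given number of states, this is impossible.

**Theorem 1.** *Let Assumption 5 hold, let $\xi(x,u)=\mathbf 1_{\{x\ne u\}}$, and suppose that $0<\mu<1$. Put $c_d=\exp(-Cd^6\log d)$, where $C$ is a suitable absolute constant. Then:*

*(i) We have*

$$v\ \ge\ c_d\,\frac{\mu^2(1-\mu)^2}{\beta}\ \ge\ \frac{c_d}{2}\,\mu(1-\mu).$$

*(ii) There is $\gamma>0$, depending on the model, such that for $0<|x-\mu|<\gamma$ the limits (2) hold and*

$$I(x)\ \le\ \frac{\beta\,(x-\mu)^2}{c_d\,\mu^2(1-\mu)^2}\ \le\ \frac{2(x-\mu)^2}{c_d\,\mu(1-\mu)}.$$

For comparison, independent errors have $v=\mu(1-\mu)$. Errors that form a two-state Markov chain, the simplest case of Gilbert's burst model [5], have $v=2\mu^2(1-\mu)^2/\beta-\mu(1-\mu)$. So, up to a factor depending on $d$, Viterbi errors fluctuate at least as much as geometric bursts with the same $\mu$ and $\beta$. The factor does not involve the observation space, the smallest transition probability or the regeneration time.

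When bursts are rare, the bound holds for every binary functional, with a better constant.

**Theorem 2.** *Let Assumption 5 hold and let $\xi:\mathcal D^2\to\{0,1\}$ be arbitrary. Suppose that $0<\mu<1$ and $\beta\le\beta_d:=1/(32000\,d^6)$. Then both conclusions of Theorem 1 hold with $c_d$ replaced by $\exp(-Cd^2\log d)$.*

The next result limits further improvement.

**Theorem 3.** *There are finite-alphabet HMMs satisfying Assumption 5 with the following properties. In each case $\xi(x,u)=\mathbf 1_{\{x\ne u\}}$.*

*(i) For any $0<\beta_0\le\mu_0<1/6$ there are three-state models with $(\mu,\beta)$ arbitrarily close to $(\mu_0,\beta_0)$ and $v<4\mu^2(1-\mu)^2/\beta$.*

*(ii) For every $d\ge12$ there is a $d$-state model with $1/5<\mu<1/2$ and $v<k2^{-k}$, where $k=\lfloor d/4\rfloor$.*

*(iii) If $U_t$ is replaced by the pointwise MAP estimator $\arg\max_iP(X_t=i\mid Y)$, there is a sequence of seven-state models along which $\mu\to1/3$ and $v\to0$.*

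Thus the best constant in Theorem 1 lies between $\exp(-O(d^6\log d))$ and $\exp(-\Omega(d))$. We do not determine the exact power of $d$.

The closest precedent known to us is the theorem of Aldous and Shepp [1]: the absorption time of a continuous-time chain with $d$ transient states has squared coefficient of variation at least $1/d$. That result does not apply here. The Viterbi recursion stores real numbers, so the memory of the decoder is not bounded in terms of $d$. In particular, a fluctuation at one time scale might be cancelled by decisions made at a much longer one.

The main work is to rule out such cancellation. We assign to each block of observations a *rank*, the size of the narrowest bottleneck through which all its optimal paths pass. This imitates the description of the degree of a factor code by magic words in symbolic dynamics [12, Section 9.1]. As the block grows, its typical rank drops at fewer than $d$ scales. Between these scales, a path-exchange argument, of a kind familiar from first-passage percolation, shows that the Viterbi path follows one of at most $d$ locally determined lanes. Fluctuations add up along each lane, and each drop in rank costs only a factor depending on $d$.

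Theorems 1 and 2 are proved in Section II, and Theorem 3 in Section III. We close this section with the hypothesis on the model, which is the one used in [4].

**Definition 4.** A set $\mathcal C\subset\mathcal D$ is a *cluster* if $\{y:f_i(y)>0\text{ for all }i\in\mathcal C\}$ has positive probability under the emission law of each state in $\mathcal C$, and probability zero under that of every other state.

**Assumption 5.** [9], [10] For some cluster $\mathcal C$ the matrix $(p_{ij})_{i,j\in\mathcal C}$ is primitive. In addition, for each $k\in\mathcal D$ the emission law of $k$ gives positive probability to

$$\Big\{y:\ f_k(y)\max_jp_{jk}>f_i(y)\max_jp_{ji}\ \text{ for all } i\ne k\Big\}.$$

## II. PROOF OF THEOREMS 1 AND 2

Apart from (2), we use Assumption 5 only through the following known facts. They are contained in [4, Lemmas 4 and 5]. See [11, Section 4.1] for barriers that work under every tie-breaking rule.

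**Lemma 6.** [4], [9], [10], [11] *Let Assumption 5 hold. There are integers $0\le h<M$, a state $l$, and a set $\mathcal A\subset\mathcal Y^M$ with $P((Y_0,\dots,Y_{M-1})\in\mathcal A)>0$, such that:*

*(i) If $(Y_k,\dots,Y_{k+M-1})\in\mathcal A$, then $U^{(m)}_{k+h}=l$ for all $m\ge k+M-1$. Such a string is called a barrier, and $k+h$ is its node.*

*(ii) There are nodes $1\le T_1<T_2<\cdots$ that cut $(X_t,U_t)_{t\ge0}$ into independent pieces, identically distributed from $T_1$ on. Both $T_1$ and $\tau_j=T_{j+1}-T_j$ have exponential tails.*

Extend $(X,Y)$ to a stationary ergodic process indexed by $\mathbb Z$. A path $u=(u_s,\dots,u_t)$ is *feasible* if $p_{u_{k-1}u_k}f_{u_k}(Y_k)>0$ for $s<k\le t$. To incorporate the tie-breaking rule, define its *weight* as

$$W(u)=\Big(\sum_{k=s+1}^t\log\big(p_{u_{k-1}u_k}f_{u_k}(Y_k)\big),\ -\sum_{k=s+1}^t u_k\mathbf e_k\Big)\in\mathbb R\times\bigoplus_{k\in\mathbb Z}\mathbb Z\,\mathbf e_k .$$

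We order this abelian group lexicographically. The real coordinate comes first, and earlier times precede later ones. Weights add under concatenation, and distinct paths with the same endpoints have distinct weights.

The heaviest feasible path with given endpoints is called a *geodesic*. Subpaths of geodesics are geodesics, so two geodesics that agree at two times agree in between. Every finite piece of a Viterbi path is a geodesic.

The next lemma is standard. For the two-sided path, compare [7].

**Lemma 7.** *There is a shift-covariant function $(\widetilde U_t)_{t\in\mathbb Z}$ of $Y$ which is a geodesic on every finite interval and equals $U_t$ for $t\ge T_1$. With $\xi_t$ computed from either path, put $\Sigma_n=\sum_{t=1}^n(\xi_t-\mu)$. Then:*

*(i) $\operatorname{Var}(\Sigma_n)/n\to v$.*

*(ii) If $t_n$ are random times with $t_n/n\to\ell\in(0,\infty)$ a.s., where $\ell$ is constant, then $\Sigma_{t_n}/\sqrt n$ converges in law to $N(0,v\ell)$. This remains true after conditioning on an event of positive probability determined by $X_0$ and by randomness independent of $(X,Y)$.*

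*Proof:* Let $U^{[s]}$ be the infinite Viterbi path computed from $(Y_t)_{t\ge s}$. Barriers occur at arbitrarily large positive and negative times. Given two barriers, every $U^{[s]}$ that starts no later than the first runs between their nodes along the geodesic from $l$ to $l$. Hence $\widetilde U_t=\lim_{s\to-\infty}U_t^{[s]}$ exists and has the stated properties.

Let $\zeta_j=\sum_{T_j\le t<T_{j+1}}(\xi_t-\mu)$ and $\kappa_n=\min\{j\ge1:T_{j+1}>n\}$. The $\zeta_j$ are i.i.d. and centered, with variance $vE\tau$. Moreover,

$$\Big|\Sigma_n-\sum_{j\le\kappa_n}\zeta_j\Big|\le T_1+\max_{j\le n}\tau_j,$$

and the right side is $o(\sqrt n)$ a.s. and in $L^2$. Since $\kappa_n/n\to1/E\tau$ a.s. and in mean, (i) follows from Wald's identities and (ii) from Anscombe's theorem [6, Chapter 1]. The conditioning in (ii) does not change the law of $(\zeta_j,\tau_j)_{j\ge1}$. ■

From now on $U$ denotes the two-sided path. The sequence $(\xi_t)$ is then stationary and ergodic, with $P(\xi_0=1)=\mu$ and $P(\xi_0\ne\xi_1)=2\beta$. For $0<\mu<1$ it follows that

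$$0<\beta\le\min(\mu,1-\mu)\le2\mu(1-\mu). \tag{3}$$

If error bursts are frequent, the posterior law alone supplies enough randomness.

**Lemma 8.** *If $\xi(x,u)=\mathbf 1_{\{x\ne u\}}$ and $\beta>0$, then $v\ge\beta^3d^{-3/\beta}/24$.*

*Proof:* Let $L=\lceil2/\beta\rceil\le3/\beta$. Let $A$ be the event that $\xi_s=\xi_t=0$ and $\xi_k=1$ for some $0\le s<k<t\le L$. The number of $t\in[0,L-1]$ with $(\xi_t,\xi_{t+1})=(0,1)$ has mean $\beta L$ and is at most $1+L\mathbf 1_A$. Therefore $P(A)\ge\beta/2$.

Condition on the $\sigma$-field $\mathcal G$ generated by $Y$ and $(X_{kL})_{k\in\mathbb Z}$. This fixes $U$ and makes the pieces of $X$ between consecutive multiples of $L$ independent. The conditional probability $\mathsf p(x)$ of a path $x$ on $[0,L]$ with the given endpoints is proportional to $\prod_tp_{x_{t-1}x_t}f_{x_t}(Y_t)$. Let $e(x)$ be the number of $t\in[1,L]$ with $x_t\ne U_t$.

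If $x$ realizes $A$, replace it by $U$ on $[s,t]$. The resulting path $x^*$ has the same endpoints and satisfies $e(x^*)\le e(x)-1$. Also $\mathsf p(x^*)\ge\mathsf p(x)$, because $U$ is a geodesic. Hence

$$\operatorname{Var}(e\mid\mathcal G)=\frac12\sum_{x,x'}\mathsf p(x)\mathsf p(x')\big(e(x)-e(x')\big)^2\ge\frac12\sum_{x\in A}\mathsf p(x)^2\ge\frac{P(A\mid\mathcal G)^2}{2d^L}.$$

Conditional variances add over the pieces. By Lemma 7(i) and Jensen's inequality, $v\ge P(A)^2/(2Ld^L)$, which gives the claim. ■

This bound deteriorates as $\beta\to0$. We now work under the hypotheses of Theorem 2.

For a random variable $\zeta$, let $\mathsf Q(\zeta;\lambda)=\sup_zP(z\le\zeta\le z+\lambda)$. The Kolmogorov–Rogozin inequality [13, Chapter 2] states that, for independent $\zeta_a$ and $0<\lambda\le\lambda'$,

$$\mathsf Q\Big(\sum_a\zeta_a;\lambda'\Big)\le C_0\,\frac{\lambda'}{\lambda}\Big(\sum_a\big(1-\mathsf Q(\zeta_a;\lambda)\big)\Big)^{-1/2}, \tag{4}$$

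where $C_0\ge1$ is an absolute constant. Set

$$\eta=\frac1{100d},\qquad\varepsilon=\frac{\eta}{2d^4},\qquad K=\frac{d^4\,d!}{\eta},\qquad m_0=\Big\lceil\frac{2C_0^2d^3}{\varepsilon^2}\Big\rceil,\qquad q=40d\beta. \tag{5}$$

Then $m_0\ge1/\eta$, and the hypothesis $\beta\le\beta_d$ says that $q\le\varepsilon/4$.

Choose a state $o$ with $\pi_o\ge1/d$, and mark each visit of $X$ to $o$ independently with probability $q$. Let $P^o$ be the law conditioned on time $0$ being marked. List the marked times as $\cdots<t_{-1}<t_0=0<t_1<\cdots$. Under $P^o$ the *items*

$$\omega_k=(X_t,Y_t)_{t_{k-1}<t\le t_k}$$

are i.i.d. With $V_k=U_{t_k}$, the sequence $(\omega_k,V_k)$ is stationary. By Kac's formula, and since $t_1=t$ requires time $t$ to be marked,

$$\ell:=E^ot_1=\frac1{q\pi_o}\le\frac dq,\qquad P^o(t_1=t)\le q\quad\text{for all }t. \tag{6}$$

The *block* $[k,k']$ consists of the items $\omega_{k+1},\dots,\omega_{k'}$. Its *cuts* are the indices $k,\dots,k'$, and $g(j)$ denotes the state of a path $g$ at cut $j$, that is, at time $t_j$. If the geodesic $u$ from $i$ to $j$ across a block exists, its *reward* is

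$$\phi(i,j)=\sum_{t_k<t\le t_{k'}}\big(\xi(X_t,u_t)-\mu\big).$$

This is a function of $i$, $j$ and the items of that block only.

The following property is the one we carry from scale to scale.

**Definition 9.** A triple $(n,\lambda,\delta)$ is *admissible* if there are events $E_{ij}$, $i,j\in\mathcal D$, determined by the block $[0,n]$, such that the geodesic from $i$ to $j$ across it exists on $E_{ij}$, and

(a) $P^o\big(E_{ij}\cap\{\phi(i,j)\in J\}\big)\le\varepsilon$ for all $i,j$ and every closed interval $J$ of length $\lambda$;

(b) $P^o(E_{V_0V_n})\ge1-\delta$, where $E_{V_0V_n}=\bigcup_{i,j}\big(E_{ij}\cap\{V_0=i,V_n=j\}\big)$.

Since $\Sigma_{t_n}=\phi(V_0,V_n)$, an admissible triple satisfies

$$P^o(\Sigma_{t_n}\in J)\le\delta+d^2\varepsilon\qquad\text{for every interval }J\text{ of length at most }\lambda. \tag{7}$$

**Lemma 10.** *The triple $(1,\lambda_0,1/20)$ is admissible, where $\lambda_0=\varepsilon\mu(1-\mu)/(2q)$.*

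*Proof:* Let $E_{ij}$ be the event that the geodesic $u$ from $i$ to $j$ across $\omega_1$ exists and that $\xi(X_t,u_t)$ is constant for $0<t\le t_1$. On this event $\phi(i,j)$ equals $-\mu t_1$ or $(1-\mu)t_1$. Thus $\phi(i,j)\in J$ confines $t_1$ to at most $\lambda_0/\mu+\lambda_0/(1-\mu)+2$ values. By (6), this has probability at most $\varepsilon/2+2q\le\varepsilon$, which proves (a).

By Kac's formula, the expected number of $t\in(0,t_1]$ with $\xi_{t-1}\ne\xi_t$ is $2\beta\ell\le2\beta d/q=1/20$. This proves (b). ■

For a cut $k$ of a given block, let $R_k$ be the set of states $g(k)$, as $g$ ranges over all geodesics across the block. The *rank* of the block is $\operatorname{rk}=\min_k|R_k|$. Its *gate* is the pair $(k,R_k)$, where $k$ is the first cut attaining the minimum. The rank is a.s. at least one, because $X$ is feasible. Every geodesic across a larger block passes through this gate, so enlarging a block cannot increase its rank.

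Consider blocks with no cut in common, listed from left to right, with gates $(k_1,B_1),(k_2,B_2),\dots$. We call $[k_a,k_{a+1}]$ the $a$-th *gap*. A *matching* across this gap is a bijection $B_a\to B_{a+1}$ such that each state is joined to its image by a geodesic across the gap. Its weight is the total weight of these geodesics.

Let $\Pi_a$ be the heaviest matching, with ties resolved by a fixed ordering of bijections. It is undefined if there is no matching. Given the two gates, $\Pi_a$ depends only on the items in the gap. We say that $g$ *obeys* $\Pi_a$ if $\Pi_a$ is defined and $g(k_{a+1})=\Pi_a(g(k_a))$.

The next lemma is deterministic. Its bound does not depend on the number of gaps.

**Lemma 11.** *Suppose that the blocks above have rank at most $r$ and lie inside a long block of rank at least $r$. Then each geodesic across the long block obeys all but at most $d^4\,d!$ of the $\Pi_a$.*

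*Proof:* Let $\mathcal F$ be the set of geodesics across the long block, so that $|\mathcal F|\le d^2$. At cut $k_a$ they occupy at least $r$ states, all in $B_a$. Hence they occupy exactly $B_a$, and $|B_a|=r$.

Partition $\mathcal F$ according to the state at $k_a$. The gates at which two given geodesics agree are consecutive. The partition therefore changes across at most $2\binom{d^2}{2}<d^4$ gaps. The remaining gaps form at most $d^4$ runs, on each of which the partition is constant.

Fix such a run, and choose representatives $g_1,\dots,g_r$ of its classes. At the gates of the run, every member of $\mathcal F$ coincides with its representative. Across each gap of the run, $g_c(k_a)\mapsto g_c(k_{a+1})$ is a matching. So $\Pi_a$ is defined, and

$$\Pi_a\big(g_c(k_a)\big)=g_{\rho_a(c)}(k_{a+1})$$

for a permutation $\rho_a$ of $\{1,\dots,r\}$. If $\rho_a=\mathrm{id}$, all members of $\mathcal F$ obey $\Pi_a$. We claim that $\rho_a\ne\mathrm{id}$ for at most $r!-1$ gaps of the run.

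Otherwise, among the partial products of these nontrivial permutations, including the empty product, two coincide. We obtain gaps $a_1<\dots<a_s$ with

$$\rho_{a_1}\neq\mathrm{id},\qquad \rho_{a_s}\circ\dots\circ\rho_{a_1}=\mathrm{id}.$$

Define a path $g_c'$ as follows. It starts along $g_c$. Across each gap $a_i$ it takes the geodesic prescribed by $\Pi_{a_i}$, and it then continues along the representative on which it has landed. Since the product of the permutations is the identity, $g'_c$ has the same endpoints as $g_c$.

Outside the gaps $a_i$, the new paths together use the same segments as the old ones. Across each $a_i$ they use a heaviest matching. Hence

$$\sum_cW(g_c')\ge\sum_cW(g_c).$$

On the other hand, $W(g_c')\le W(g_c)$ for every $c$, because $g_c$ is a geodesic. This inequality is strict when $\rho_{a_1}(c)\ne c$. The contradiction proves the claim.

In total, at most $d^4+d^4(r!-1)\le d^4\,d!$ gaps are exceptional. ■

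We next show that, while the typical rank stays constant, the length $\lambda$ grows like the square root of the scale.

**Proposition 12.** *Let $(n,\lambda,\delta)$ be admissible. Let $r\ge1$, $n_*\ge1$ and $m\ge m_0$ be integers, and put $n'=m(n_*+n)$. Suppose that*

$$P^o(\operatorname{rk}[0,n_*]>r)\le\eta\qquad\text{and}\qquad P^o(\operatorname{rk}[0,Kn']<r)\le\eta. \tag{8}$$

*Then $(n',\lambda',\delta')$ is admissible, where $\lambda'=\lambda\sqrt{m/m_0}$ and $\delta'=\frac d{d-1}(\delta+5\eta)$.*

*Proof:* Let $E_{ij}$ be the events for $(n,\lambda,\delta)$. We apply them, by translation, to any block of $n$ items.

*Step 1: the new events.* Split $[0,n']$ into $m$ cells, each consisting of a *probe* of $n_*$ items followed by a *test block* of $n$ items. Call a probe *narrow* if its rank is at most $r$. If there are fewer than two narrow probes, we declare that none of the new events occurs.

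Otherwise let $(k_1,B_1),\dots,(k_{G+1},B_{G+1})$ be the gates of the narrow probes, and let $\Pi_1,\dots,\Pi_G$ be as above. For $a\le G$, the test block following the $a$-th narrow probe is called the $a$-th *free block*. It lies in the $a$-th gap.

Let $\mathcal H$ be generated by the probes and by the test blocks that are not free. The probes determine which test blocks are free. So, given $\mathcal H$, the free blocks are independent and have their original law. Also, given $\mathcal H$, everything in the $a$-th gap is a function of the $a$-th free block.

For $b\in B_1$, *lane $b$* is the sequence $b_1=b$, $b_{a+1}=\Pi_a(b_a)$. Its $a$-th step has the *label*

$$\Theta_a=(i_a,j_a,b_{a+1},\chi_a).$$

Here $i_a$ and $j_a$ are the states, at the two ends of the free block, of the geodesic from $b_a$ to $b_{a+1}$. The last entry $\chi_a$ is the indicator that the free block satisfies $E_{i_aj_a}$. Once some $\Pi_a$ is undefined, the lane stops and its remaining labels are a dummy symbol.

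A step with $\chi_a=1$ is called *active* if the observed value of $\Theta_a$ has conditional probability at least $2\varepsilon$, given $\mathcal H$ and the earlier labels of that lane. Otherwise it is called *light*. At most $d^3$ labels have $\chi_a=1$, so a given step is light with conditional probability at most $2d^3\varepsilon$. The expected total number of light steps in all lanes is therefore at most

$$d\cdot m\cdot2d^3\varepsilon=\eta m. \tag{9}$$

Let $E'_{ij}$ be the event that the geodesic from $i$ to $j$ across $[0,n']$ exists and coincides at all $G+1$ gates with a lane having at least $m/d$ active steps. This event is determined by the block $[0,n']$.

*Step 2: property (a).* Fix $i,j,b$, and condition on $\mathcal H$ and on all the labels of lane $b$. We need only consider outcomes in which lane $b$ reaches the last gate, has at least $m/d$ active steps, and can be joined to $i$ at the start and to $j$ at the end.

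Given $\mathcal H$ and $b_a$, the label $\Theta_a$ depends on the $a$-th free block alone. Prescribing all labels therefore imposes a separate condition on each free block, and these blocks remain independent.

Form the path that runs along geodesics through $i,b_1,\dots,b_{G+1},j$. Under our conditioning its reward is a constant plus $\sum_{a\le G}\phi_a(i_a,j_a)$, where $\phi_a$ is the reward across the $a$-th free block. Indeed, every other piece of the path is a geodesic with prescribed endpoints across items known from $\mathcal H$.

For an active step, the conditioning event for the free block is contained in $E_{i_aj_a}$ and has probability at least $2\varepsilon$. Property (a) of the old triple gives, conditionally,

$$\mathsf Q\big(\phi_a(i_a,j_a);\lambda\big)\le\frac{\varepsilon}{2\varepsilon}=\frac12 .$$

By (4) and (5), the reward of the path lies in a given interval of length $\lambda'$ with conditional probability at most

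$$C_0\sqrt{\frac m{m_0}}\,\sqrt{\frac{2d}m}\le\frac\varepsilon d .$$

On $E'_{ij}$ the geodesic from $i$ to $j$ is such a path for some $b$. Summing over $b$ proves (a).

*Step 3: property (b).* Split $[0,Kn']$ into $K$ translates of $[0,n']$, and apply Lemma 11 to all their narrow probes. If $\operatorname{rk}[0,Kn']\ge r$, then at most $d^4\,d!$ translates contain a gap whose matching $U$ fails to obey. By stationarity and (8),

$$P^o\big(U\text{ fails to obey some }\Pi_a\text{ in }[0,n']\big)\le\frac{d^4\,d!}K+\eta=2\eta. \tag{10}$$

Let $Z_1$ be the number of probes in $[0,n']$ that are not narrow. Let $Z_2$ be the number of test blocks $[k,k+n]$ that fail to satisfy $E_{V_kV_{k+n}}$. Let $Z_3$ be the total number of light steps, and put $Z=1+Z_1+Z_2+Z_3$. By (8), property (b) of the old triple, (9) and $m\ge1/\eta$, we have $E^oZ\le(\delta+3\eta)m$. Markov's inequality gives

$$P^o\big(Z>m(1-1/d)\big)\le\frac d{d-1}(\delta+3\eta). \tag{11}$$

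Outside the events in (10) and (11), $G=m-1-Z_1$ is positive and $U$ coincides at all gates with lane $V_{k_1}$. Since $U$ is a geodesic, the states $i_a,j_a$ of that lane are the states of $U$ at the ends of the free blocks. The lane therefore has at least $G-Z_2-Z_3=m-Z\ge m/d$ active steps, and $E'_{V_0V_{n'}}$ occurs. Adding (10) and (11) proves (b). ■

*Proof of Theorem 2:* For $0\le r\le d$ let

$$N_r=\inf\{n\ge1:\ P^o(\operatorname{rk}[0,n]\le r)>\eta\}.$$

Then $1=N_d\le N_{d-1}\le\dots\le N_0=\infty$. Put $\Delta=2K(\eta^{-2}+1)m_0$, so that $\log\Delta=O(d\log d)$. Define $\delta_0=1/20$ and $\delta_{k+1}=\frac d{d-1}(\delta_k+5\eta)$. This sequence increases, and

$$\delta_d\le\Big(\frac d{d-1}\Big)^d\Big(\frac1{20}+5d\eta\Big)\le\frac25 . \tag{12}$$

We claim that whenever $N_r<\infty$, there is an admissible triple $(n,\lambda,\delta_{d-r})$ with

$$n\le N_r,\qquad\lambda^2\ge\lambda_0^2\,\Delta^{r-d}N_r. \tag{13}$$

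For $r=d$ this is Lemma 10. Assume it for some $r\ge1$, and take $n_*=\eta^{-2}N_r$. A block of $n_*$ items contains $\eta^{-2}$ independent blocks of $N_r$ items. Hence its rank exceeds $r$ with probability at most $(1-\eta)^{\eta^{-2}}\le\eta$. By the definition of $N_{r-1}$, Proposition 12 applies to every $m\ge m_0$ satisfying

$$Km(n_*+n)<N_{r-1}. \tag{14}$$

Suppose that $N_{r-1}<\infty$, and let $m\ge0$ be the largest integer satisfying (14). Then

$$N_{r-1}\le K(m+1)(\eta^{-2}+1)N_r\le\Delta N_r\max(1,m/m_0).$$

If $m<m_0$, keep $n$ and $\lambda$. If $m\ge m_0$, replace them by $n'$ and $\lambda'$ from Proposition 12. In both cases we obtain (13) for $r-1$, with $\delta_{d-r+1}$. This proves the claim.

Now let $r\ge1$ be the index with $N_r<\infty=N_{r-1}$. Condition (14) then holds for all $m$. Proposition 12 gives admissible triples $(n',\lambda',\delta_d)$ with $n'$ arbitrarily large and

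$$\lambda'^2\ge\lambda_0^2\,\Delta^{r-d}\,\frac{N_rm}{m_0}\ge\lambda_0^2\,\Delta^{-d}\,n'.$$

Put $z=\lambda_0\Delta^{-d/2}/2$. By (7) and (12), for infinitely many $n$,

$$P^o\big(|\Sigma_{t_n}|\le z\sqrt n\big)\le\frac25+d^2\varepsilon<\frac12 .$$

By Lemma 7(ii), a variable with law $N(0,v\ell)$ therefore has modulus at least $z$ with probability at least $1/2$. Hence $v\ell\ge z^2/2$. Substituting (5), (6) and the value of $\lambda_0$, we get

$$v\ge\frac{\lambda_0^2\,\Delta^{-d}q}{8d}=\frac{\varepsilon^2\Delta^{-d}}{1280\,d^2}\cdot\frac{\mu^2(1-\mu)^2}{\beta}.$$

The first factor is at least $\exp(-Cd^2\log d)$. Together with (3), this proves conclusion (i).

In particular $v>0$, so (2) holds. Near zero, $\Lambda$ is the analytic solution of $Ee^{\alpha\sigma-\Lambda(\alpha)\tau}=1$. Differentiating twice gives $\Lambda'(0)=\mu$ and $\Lambda''(0)=v$, and hence

$$I(x)=\frac{(x-\mu)^2}{2v}+O(|x-\mu|^3). \tag{15}$$

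Thus $I(x)\le(x-\mu)^2/v$ near $\mu$, and conclusion (ii) follows from (i). ■

*Proof of Theorem 1:* If $\beta\le\beta_d$, apply Theorem 2. If $\beta>\beta_d$, Lemma 8 gives

$$v\ge\frac{\beta_d^3\,d^{-3/\beta_d}}{24}\ge\frac{\beta_d^4\,d^{-3/\beta_d}}{24}\cdot\frac{\mu^2(1-\mu)^2}{\beta}.$$

The constant on the right is at least $\exp(-Cd^6\log d)$. The remaining assertions follow from (3) and (15), as before. ■

## III. PROOF OF THEOREM 3

All three examples use the same construction. Start with an irreducible chain, possibly periodic, with a distinguished state $s$. For $0\le\theta<1$, modify the chain so that at $s$ it stays put with probability $\theta$, and otherwise moves as before. Take $\mathcal Y=\mathcal D\cup\{*\}$. The state $s$ always emits $s$. Every other state $i$ emits $i$ with probability $\theta$, and $*$ otherwise.

For $\theta>0$ the chain is aperiodic, $\{s\}$ is a cluster with $p_{ss}>0$, and every state has a symbol that no other state emits. So Assumption 5 holds.

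Visits to $s$ are observed. Both the Viterbi path and the pointwise MAP estimator therefore treat the excursions from $s$ separately. By Lemma 7(i) and its proof, $v$ does not depend on the choice of regeneration cycles. We may thus take $\tau$ and $\sigma$ in (1) to be the length of an excursion and its number of errors. Similarly, $\beta$ is the expected number of bursts in an excursion divided by $E\tau$.

If an excursion shows only $*$ between its endpoints, each estimator gives the same output as for $\theta=0$. Moreover, the numbers of errors and of bursts are at most $\tau$, whose exponential tail is uniform in $\theta$. Hence $\mu$, $\beta$ and $v$ converge, as $\theta\downarrow0$, to their values at $\theta=0$, and it suffices to compute these. At $\theta=0$ the Viterbi path selects the most probable excursion of the observed length.

(i) Put $b=\beta_0/\mu_0\le1$ and $a=\beta_0/(1-3\mu_0)<1/3$. The states are $s,z_1,z_2$. From $s$ the chain moves to $z_1$ with probability $2a$, to $z_2$ with probability $a$, and otherwise stays. From $z_i$ it returns to $s$ with probability $b$, and otherwise stays.

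The Viterbi path always prefers $z_1$ to $z_2$, so errors occur exactly when $X_t=z_2$. We have $E\tau=1+3a/b=1/(1-3\mu_0)$, and therefore

$$\beta=\frac a{E\tau}=\beta_0,\qquad\mu=\frac a{b\,E\tau}=\mu_0 .$$

A geometric variable of mean $1/b$ has second moment at most $2/b^2$. Hence $E\sigma^2\le2a/b^2$ and $E\tau^2\le2+12a/b^2$. Using $a/(b^2E\tau)=\mu^2/\beta$ and $\beta\le\mu<1/6$, we obtain

$$v\le\frac{E\sigma^2+\mu^2E\tau^2}{E\tau}\le\big(2+2\beta+12\mu^2\big)\frac{\mu^2}\beta<\frac83\cdot\frac{\mu^2}\beta<\frac{4\mu^2(1-\mu)^2}\beta .$$

(ii) We use the known fact that a Viterbi path may pass through states of very small posterior probability; see [8]. Let $k=\lfloor d/4\rfloor\ge3$ and $w=2^{1-k}$. Starting at $s$, the chain runs deterministically along a line of $d-3k$ states, counting $s$. It then takes one of two branches, each of which leads back to $s$:

- with probability $w$, a deterministic line of $k$ further states;
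- with probability $1-w$, a sequence of $k$ layers of two states each, the state in each layer being chosen uniformly and independently.

Every excursion has length $\tau=d-2k\in[2k,3k]$. Each route through the layers has probability $(1-w)2^{-k}<w$, so the Viterbi path takes the first branch. Thus $\sigma=k$ with probability $1-w$, and $\sigma=0$ otherwise. It follows that

$$\mu=\frac{(1-w)k}\tau\in\Big[\frac14,\frac12\Big),\qquad v=\frac{k^2w(1-w)}\tau<k2^{-k}.$$

(iii) The states are $s,a,a_1,a_2,b,b_1,b_2$. From $s$ the chain moves to $a,a_1,a_2$ with probabilities $\frac12,\frac14,\frac14$. From $a$ it moves to $b_1$ or $b_2$ with equal probabilities. From $a_1$ and $a_2$ it moves to $b$, and from $b,b_1,b_2$ it returns to $s$.

The interior of an excursion is uniformly distributed on

$$(a,b_1),\quad(a,b_2),\quad(a_1,b),\quad(a_2,b).$$

The pointwise MAP estimator returns $(a,b)$, which differs from each of these in exactly one place. Hence $\tau=3$ and $\sigma=1$, so that $\mu=1/3$ and $v=0$ at $\theta=0$. Letting $\theta\downarrow0$ completes the proof. ■

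**Remark 13.** In the last family, the functional $\xi(x,u)=\mathbf 1_{\{x=s\}}$ also has $\mu\to1/3$ and $v\to0$. Some restriction on $\beta$ is therefore necessary in Theorem 2. Theorem 1 needs none because Lemma 8 uses the optimality of the Viterbi path under the posterior law.
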